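\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\begin{document}
\title{Sub-quadratic Speed-up in Quantum Monte Carlo When Only the Mean Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum algorithms estimate the mean of a real random variable quadratically faster than classical ones when the user knows a bound on a moment. We study the opposite extreme of prior information, in which the user knows the whole density up to a translation. The speed-up can then be less than quadratic, and we determine its worst case up to logarithmic factors. If the density is unimodal and $R$ classical samples achieve a given accuracy, then $\tO(R^{3/5})$ quantum queries to the sampler achieve the same accuracy. The exponent $3/5$ is optimal, already for one fixed symmetric density of infinite variance, along a sequence of accuracies. For densities with at most $K$ modes, $2\le K\le R$, the worst case is $\tilde\Theta(K^{1/3}R^{2/3})$ queries. Thus a second mode raises the exponent to $2/3$, and with $R$ modes the speed-up can be merely polylogarithmic.
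\end{abstract}

\section{Introduction}

The cost of estimating an expected value depends on what is known about the distribution in advance. A bound on the variance leads to a classical cost of order $\epsilon^{-2}$ for accuracy $\epsilon$. Knowledge of the shape of the density can be worth much more. For instance, a Pareto variable with an unknown shift may have infinite variance, and yet the smallest of $\calO(1/\epsilon)$ samples determines its mean to accuracy $\epsilon$.

Under moment assumptions the quantum picture is well understood. Montanaro \cite{Mon15}, Hamoudi \cite{Ham21}, and Kothari and O'Donnell \cite{KO23} obtained a quadratic speed-up for finite variance. Blanchet, Szegedy and Wang \cite{BSW24} proved that it remains quadratic when only a $(1+\delta)^{\rm th}$ moment is bounded. They also compared several kinds of supplementary information, ranging from one moment to the probabilities of all dyadic intervals. Belovs \cite{Bel19} showed that the speed-up for distinguishing two known distributions is always quadratic. It can be smaller for random vectors of high dimension \cite{CHJ22}; see \cite{LLA26} for heavy-tailed vectors.

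We ask what happens at the top of the hierarchy of \cite{BSW24}. \emph{If the user knows the entire law of $X-\bE[X]$, is the speed-up still quadratic?} This is the location problem of classical statistics. For unimodal densities, Compton and Valiant \cite{CV25} showed that its classical cost is essentially that of distinguishing two translates. Together with Belovs's theorem, this suggests that the answer is yes. We know of no earlier quantum result that compares with the classical cost shape by shape.

We show that the answer is no, and we find the exponents that replace $1/2$. If $R$ is the classical cost, the worst-case number of quantum queries is $\tilde\Theta(R^{3/5})$ for unimodal densities. It is $\tilde\Theta(K^{1/3}R^{2/3})$ for densities with at most $K$ modes, $2\le K\le R$. The upper bounds need no assumption on moments, smoothness, or the range of the mean.

Our algorithms combine quantile estimation \cite{NW99} with a search for a distinctive feature of the density. For unimodal densities the search uses ideas developed for $k$-distinctness \cite{Amb07,Bel12,JZ23}. Our lower bounds use the recording technique of Zhandry \cite{Zha19}. Further credit is given where each tool appears.

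\section{Quantum Monte Carlo with a known shape}

A \emph{shape} is a probability density $f$ on $\bR$. We write $P_\theta$ for the law with density $f(\cdot-\theta)$. The user knows $f$ and has access to $X\sim P_\theta$, where $\theta\in\bR$ is unknown. When $f$ has a mean, $\bE[X]-\theta$ is a known constant, so estimating the mean is the same as estimating $\theta$.

Let $R_f(\epsilon)$ be the least number of independent samples with which $\theta$ can be estimated to additive error $\epsilon$, with probability at least $4/5$ for every $\theta$. Let $Q_f(\epsilon)$ be the corresponding number of quantum queries, as defined in Section~\ref{sec:model}.

A shape has \emph{at most $K$ modes} if $\bR$ splits into at most $K$ intervals, on each of which $f$ is non-decreasing up to a turning point and non-increasing after it. The value $+\infty$ is allowed at a turning point. Define
\[
Q^*_K(R)=\sup\{Q_f(\epsilon):\ f\text{ has at most $K$ modes},\ \epsilon>0,\ R_f(\epsilon)\le R\}.
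\]

\begin{theorem}\label{thm:main}
For $R\ge2$,
\[
Q^*_1(R)=\tilde\Theta\big(R^{3/5}\big),\qquad
Q^*_K(R)=\tilde\Theta\big(K^{1/3}R^{2/3}\big)\quad(2\le K\le R).
\]
The notation hides only absolute constants and powers of $\log R$.
\end{theorem}

The hard unimodal shape need not change with the accuracy.

\begin{theorem}\label{thm:fixed}
Let $1<\alpha\le2$. There are a symmetric unimodal density $f$, proportional to $|x|^{-\alpha-1}$ for $|x|\ge1$, and a sequence $\epsilon_i\to0$, such that $R_f(\epsilon_i)\to\infty$ and
$Q_f(\epsilon_i)=\tilde\Theta\big(R_f(\epsilon_i)^{3/5}\big)$.
\end{theorem}

\begin{remark}
The upper bounds hold for every shape in the class and every accuracy. The lower bounds are worst-case statements, and some shapes keep the quadratic speed-up (Section~\ref{sec:pareto}). We count only queries. Computations with the known function $f$ are free.
\end{remark}

\section{The Model}\label{sec:model}

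\noindent{\bf Access to $X$.} As in \cite{KO23,BSW24}, the variable is given by its \emph{code}. Here this is a measurable map $X:[0,1]\to\bR$ applied to a uniform seed $u$. The algorithm can hold seeds in superposition, in copies of $L^2[0,1]$. A \emph{query} is a map
\[
|u\rangle|\psi\rangle\mapsto|u\rangle\,V(X(u))|\psi\rangle,
\]
where $V$ is a measurable family of unitaries on the workspace, chosen by the algorithm. Operations that do not depend on the code are free. The algorithm must succeed on every code whose law is some $P_\theta$. The lower bounds allow arbitrary $V$. Our algorithms only compute and uncompute countably-valued functions of $X(u)$.

\medskip
\noindent{\bf Black boxes.} A \emph{block} of a circuit is the operator obtained by fixing the initial state of the ancillas and postselecting on their final state. We use four standard results, in which $\zeta$ is an error parameter.

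\begin{enumerate}
\item[(B1)] \emph{Amplitude estimation} \cite{BHMT02}. For a Borel set $A$, one can estimate $\sqrt{\bP[X\in A]}$ within $\gamma$, except with probability $\zeta$, using $\calO(\gamma^{-1}\log\frac1\zeta)$ queries.

\item[(B2)] \emph{Amplitude amplification} \cite{BHMT02}. Given a $q$-query procedure with a success flag, and $\rho>0$, one can use $\calO(q\rho^{-1/2}\log\frac1\zeta)$ queries to either sample its output conditioned on success or report failure. If the success probability is at least $\rho$, failure has probability at most $\zeta$.

\item[(B3)] \emph{Singular value thresholds} \cite{GSLW19}. Suppose $B/3$ is a block of an $\calO(1)$-query circuit, and let $0<\Delta\le1$. There is a real function $F$ with $|F|\le1$, within $\zeta$ of $1$ on $[0,\Delta/4]$ and within $\zeta$ of $0$ on $[\Delta,9]$, such that $F(B^*B)$ is a block of a circuit with $\calO(\Delta^{-1/2}\log\frac1\zeta)$ queries. Running this circuit, applying a phase on the postselected subspace, and undoing the circuit gives the block $I+(e^{i\varphi}-1)F(B^*B)^2$.

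\item[(B4)] \emph{Fixed-point search} \cite{WA08,YLC14}. If $\Phi,\Phi'$ are unit vectors with $|\langle\Phi,\Phi'\rangle|\ge1/2$, then $\calO(\log\frac1\zeta)$ selective phase shifts of $\Phi$ and $\Phi'$ map $\Phi$ to within $\zeta$ of $\Phi'$, up to a phase.
\end{enumerate}

In Section~\ref{sec:upper}, $\zeta$ is a sufficiently small inverse power of $R$. The lemmas there hold except with such a probability, and a union bound covers all calls to them.

\section{Background on the Hellinger distance}\label{sec:hell}

For densities $p,q$ let $H(p,q)=\|\sqrt p-\sqrt q\|_2$. Recall that $H^2\le\|p-q\|_1$, and that the $n$-fold products are at total variation distance at most $\sqrt n\,H$. The function $h(v)=H(f,f(\cdot-v))$ is even and subadditive.

Suppose $R_f(\epsilon)\le R$. An estimator distinguishes shifts that are more than $2\epsilon$ apart, so $\sqrt R\,h(v)\ge3/5$ for $|v|>2\epsilon$. Since $h(v)\ge h(5v)/5$,
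\begin{equation}\label{eq:eta}
h(v)>\eta:=\frac1{10\sqrt R}\qquad\text{for all }|v|\ge\epsilon/2 .
\end{equation}
Our algorithms use nothing else about $R$.

If $f$ has turning points $\xi_1,\dots,\xi_K$, then
\begin{equation}\label{eq:modes}
h(v)^2\le\|f-f(\cdot-v)\|_1\le2\sum_{i}P_0\big[\xi_i-|v|,\ \xi_i+|v|\big].
\end{equation}
Indeed, a superlevel set $I$ of the $i$th piece of $f$ is an interval whose closure contains $\xi_i$. Hence $|I\triangle(I+v)|=2\min(|v|,|I|)$ is at most twice the length of $I\cap[\xi_i-|v|,\xi_i+|v|]$. Integrating over the levels gives (\ref{eq:modes}).

The next lemma is a form of the reverse data processing inequality of \cite{BNOP21,PJL23}, which was applied to location estimation in \cite{CV25}. We write $p(A)=\int_Ap$.

\begin{lemma}\label{lem:level}
Let $p,q\ge0$ be integrable, with $\int p\le1$. For $0<z<1$ put $A_z=\{\sqrt q<(1-z)\sqrt p\}$, and let $\Gamma=\sup_z z\sqrt{p(A_z)}$. Then
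\[
\sqrt{p(A_z)}-\sqrt{q(A_z)}\ge z\sqrt{p(A_z)},\qquad
\int(\sqrt p-\sqrt q)_+^2\le\Gamma^2\ln(e/\Gamma^2).
\]
\end{lemma}
\begin{proof}
The first claim follows from $q(A_z)\le(1-z)^2p(A_z)$. The integral in the second equals $\int_0^12z\,p(A_z)\,dz$, and $p(A_z)\le\min(1,\Gamma^2/z^2)$.
\end{proof}

Define a metric on shifts by $D(a,b)=\sup_A|\sqrt{P_a(A)}-\sqrt{P_b(A)}|$. The triangle inequality in $L^2$ and Lemma~\ref{lem:level} give
\begin{equation}\label{eq:D}
D(a,b)^2\le h(a-b)^2\le2D(a,b)^2\ln\big(e/D(a,b)^2\big).
\end{equation}
We also need the usual minimum distance rule \cite{Yat85} in this metric.

\begin{lemma}\label{lem:list}
Let $\gamma>0$, and suppose a finite list of shifts contains an $a$ with $D(a,\theta)\le7\gamma$. For each pair in the list at distance more than $20\gamma$, fix a set $A$ witnessing this. From estimates of $\sqrt{P_\theta(A)}$ within $\gamma$ for these sets, one can select a $b$ in the list with $D(b,\theta)\le27\gamma$.
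\end{lemma}
\begin{proof}
Discard $b$ if some estimate differs from $\sqrt{P_b(A)}$ by more than $8\gamma$. Then $a$ survives, and every $b$ with $D(a,b)>20\gamma$ is discarded. Return any survivor.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

Throughout this section (\ref{eq:eta}) holds, and $\gamma\le1/30$ is defined by
\begin{equation}\label{eq:gamma}
(30\gamma)^2\ln\big(e/(30\gamma)^2\big)=\eta^2/100 .
\end{equation}
Thus $\gamma\le\eta$ and $1/\gamma=\calO(\sqrt{R\log R})$.

\subsection{Windows}

We begin with the random pivot method of \cite{DH96,NW99}. Its cost does not depend on the range being searched.

\begin{lemma}\label{lem:pivot}
Let $Y$ be an integer-valued function of $X$, let $\mathsf T$ be any yes/no test on integers, and let $R^{-\calO(1)}\le\rho\le1$. With $\calO(\log R)$ calls to $\mathsf T$ and $\tO(\rho^{-1/2})$ further queries, one can find $j_-<j_+$ with $\bP[j_-<Y<j_+]<\rho$. Moreover, $j_-=-\infty$ or $\mathsf T(j_-)$ answered yes, and $j_+=+\infty$ or $\mathsf T(j_+)$ answered no.
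\end{lemma}
\begin{proof}
Start with $j_\pm=\pm\infty$. In each round, try to sample $j$ from $Y$ conditioned on $j_-<Y<j_+$, using (B2). Replace $j_-$ by $j$ if $\mathsf T(j)$ answers yes, and replace $j_+$ by $j$ otherwise. With probability at least $1/2$, neither open side of $j$ holds more than $3/4$ of the current mass. So the mass falls below $\rho$ within $\calO(\log R)$ rounds.
\end{proof}

\begin{lemma}\label{lem:window}
Given an interval $J$ and $1\le t\le R^{\calO(1)}$, one can use $\tO(t)$ queries to find an interval $W$ that contains $J+\theta$ up to a $P_\theta$-null set and satisfies $P_\theta(W)\le P_0(J)+8/t$.
\end{lemma}
\begin{proof}
Let $u$ be the $P_0$-mass to the left of $J$. Choose $\sigma>0$ such that every interval of length $\sigma$ has mass at most $1/t$. Put $Y=\lfloor X/\sigma\rfloor$ and $G(j)=\bP[Y<j]$. The test $\mathsf T(j)$ estimates $G(j)$ within $1/t$ and answers yes if the estimate is at most $u-1/t$.

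Lemma~\ref{lem:pivot} with $\rho=1/t$ gives $G(j_-)\le u$, $G(j_+)\ge u-2/t$, and $G(j_+)-G(j_-)\le2/t$. Hence $u-4/t\le G(j_-)\le u$. Take $\sigma j_-$ as the left end of $W$, and find the right end symmetrically.
\end{proof}

\subsection{Shapes with several modes}

As in \cite{CV25}, samples serve as candidates for $\theta$. We draw them from a window and eliminate them with random pivots. A related quantum selection method, which uses classical samples, appears in \cite{QCR20}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main} for $2\le K\le R$]
By continuity, choose $\ell$ with $\max_iP_0[\xi_i-\ell,\xi_i+\ell]=\gamma^2/(8K)$, and let $\xi$ be a turning point attaining the maximum. By (\ref{eq:modes}) and subadditivity, $h(v)\le\gamma$ for $|v|\le2\ell$.

Put $t=K^{1/3}R^{2/3}\le R$. Take an interval $J\supseteq[\xi-\ell,\xi+\ell]$ of mass $1/t$, and obtain $W$ from Lemma~\ref{lem:window}. Then $1/t\le P_\theta(W)\le9/t$. To generate a \emph{candidate}, sample $a=\ell\lfloor X/\ell\rfloor-\xi$ conditioned on $X\in W$. This takes $\tO(\sqrt t)$ queries. Let $\nu_0$ be the resulting sub-probability law. Call $a$ \emph{good} if $D(a,\theta)\le\gamma$. A sample within $\ell$ of $\xi+\theta$ gives a good candidate, so good candidates have $\nu_0$-mass at least $1/m$, where $m=144K/(t\gamma^2)$.

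For each unordered pair with $D(a,b)>6\gamma$, fix a witnessing set $A$. We say that $a$ \emph{passes} $b$ if $D(a,b)>6\gamma$ and a fresh estimate of $\sqrt{P_\theta(A)}$, of accuracy $\gamma$, lies within $2\gamma$ of $\sqrt{P_a(A)}$. Let $s(a,b)$ be the probability of passing. One of $\sqrt{P_a(A)}$ and $\sqrt{P_b(A)}$ is more than $3\gamma$ from the true value, so
\[
s(a,b)+s(b,a)\le1+\zeta .
\]
If $a$ is good and $D(b,\theta)>7\gamma$, then $s(a,b)\ge1-\zeta$.

In round $n$, sample a pivot $b_n$ proportionally to $\nu_{n-1}$, and define $\nu_n(a)=\nu_{n-1}(a)s(a,b_n)$. To sample $b_n$, apply (B2) with $\rho=1/(2m)$ to the procedure that generates a candidate and succeeds if it passes $b_1,\dots,b_{n-1}$. Stop if (B2) reports failure. The total masses satisfy
\[
\bE\big[\,|\nu_n|\ \big|\ \nu_{n-1}\big]
=\frac{\sum_{a,b}\nu_{n-1}(a)\nu_{n-1}(b)s(a,b)}{|\nu_{n-1}|}\le\tfrac23|\nu_{n-1}|.
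\]
We run $\calO(\log m)$ rounds. As long as no pivot is within $7\gamma$ of $\theta$, the good candidates keep $|\nu_n|\ge1/(2m)$, so sampling succeeds. By Markov's inequality, this lasts for $n$ rounds with probability at most $2m(2/3)^n$. Hence, with probability at least $0.9$, some pivot is within $7\gamma$ of $\theta$.

Apply Lemma~\ref{lem:list} and (B1) to the list of pivots. The output $b$ has $D(b,\theta)\le27\gamma$. By (\ref{eq:D}) and (\ref{eq:gamma}), $h(b-\theta)<\eta$, so $|b-\theta|<\epsilon$ by (\ref{eq:eta}). Since $\sqrt t\le1/\gamma$, the cost is
\[
\tO\big(t+\sqrt m/\gamma\big)=\tO\big(t+R\sqrt{K/t}\big)=\tO\big(K^{1/3}R^{2/3}\big).\qedhere
\]
\end{proof}

\subsection{Detecting a heavy bin}

For unimodal shapes we need a test for an unusually likely value of a discrete variable. This task is closely related to $k$-distinctness, as Li and Wu observed \cite{LW19}. The proof below follows \cite{Amb07,Bel12,JZ23} in storing many partial collisions, so that one query can extend any of them. It also uses spectral gap amplification \cite{SB13} and the annealing method of \cite{WA08}.

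\begin{lemma}\label{lem:heavy}
Let $Y$ be a function of $X$ with values in $\bZ\cup\{*\}$, and put $p_x=\bP[Y=x]$ for $x\in\bZ$. Suppose $\sum_xp_x\le\mu$ and $\gamma^2\le\tau\le\mu\le1$. Then $\tO\big((\mu/\tau)^{1/4}/\gamma\big)$ queries distinguish the cases
\[
\text{{\rm(heavy)} some $p_x\ge\tau$},\qquad
\text{{\rm(light)} all $\sqrt{p_x}\le\sqrt\tau-\gamma$}.
\]
\end{lemma}

\begin{proof}
Let $r=\lceil\sqrt{\mu/\tau}\rceil$ and $k=1+\lceil(\sqrt\tau/\gamma)\ln(1/\zeta)\rceil$. Choose a uniformly random map $\pi:\bZ\to\{1,\dots,r\}$. The memory consists of $r$ stacks of seeds. The \emph{label} of a seed is its value of $Y$.

\medskip\noindent{\bf The operator.} We define two maps on memories whose stacks have height less than $k$. Each outputs a memory together with a pointer to one stack.
\begin{itemize}
\item For $0<a\le1$, $\mathsf{Push}_a$ takes a fresh seed in uniform superposition. If its label $x$ is an integer, it sets the pointer to $b=\pi(x)$ and moves the seed onto stack $b$. The branch is multiplied by $\sqrt a$ if that stack was empty, and by $1$ if its former top seed has label $x$. All other branches are multiplied by $0$.
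\item $\mathsf{Mark}$ sends $\Phi$ to $\sum_b|b\rangle\Pi_b\Phi$, where $\Pi_b$ projects onto stack $b$ being non-empty.
\end{itemize}
The first map computes and uncomputes two labels, so it is a block of an $\calO(1)$-query circuit. The map $\mathsf{Mark}/\sqrt r$ is a block of a circuit without queries. Put $B_a=\mathsf{Push}_a-\sqrt\tau\,\mathsf{Mark}$. Since $1+\sqrt{\tau r}\le3$, a linear combination of these circuits has $B_a/3$ as a block.

We have $B_a=\sum_b|b\rangle B_{a,b}$, where $B_{a,b}$ acts on stack $b$ only. Therefore
\[
L_a:=B_a^*B_a=\sum_bB_{a,b}^*B_{a,b}.
\]
Let $e_\emptyset$ be the empty stack. For $p_x>0$, let $e_{x,c}$ be a stack of $c$ seeds, each in uniform superposition over the seeds with label $x$. Let $\mathcal V_b$ be the closed span of $e_\emptyset$ and the $e_{x,c}$ with $\pi(x)=b$ and $1\le c<k$. Then
\[
B_{a,b}e_\emptyset=\sum_{\pi(x)=b}\sqrt{ap_x}\,e_{x,1},\qquad
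B_{a,b}e_{x,c}=\sqrt{p_x}\,e_{x,c+1}-\sqrt\tau\,e_{x,c}.
\]
The adjoint of a push sends $e_{x,c}$ to a multiple of $e_{x,c-1}$, or of $e_\emptyset$ if $c=1$. So every $L_a$ preserves $\mathcal V=\bigotimes_b\mathcal V_b$. For $\phi\in\mathcal V_b$ with coefficients $\phi_\emptyset$ and $\phi_{x,c}$,
\begin{equation}\label{eq:energy}
\|B_{a,b}\phi\|^2=\sum_{\pi(x)=b}\mathcal E_x,\qquad
\mathcal E_x=\sum_{c=0}^{k-1}\big|\sqrt{p_x}\,\phi_{x,c}-\sqrt\tau\,\phi_{x,c+1}\big|^2,
\end{equation}
where $\phi_{x,0}=\sqrt a\,\phi_\emptyset$ and $\phi_{x,k}=0$.

\medskip\noindent{\bf The gap.} If $\phi_\emptyset=0$, then $\mathcal E_x$ is a tridiagonal Toeplitz form of size $k-1$. Its least eigenvalue is
\[
p_x+\tau-2\sqrt{p_x\tau}\cos(\pi/k)\ \ge\ \tau\sin^2(\pi/k)\ \ge\ \Delta:=4\tau/k^2 ,
\]
where $\pi$ in this display is the constant. By the min-max principle, the spectral subspace of $B_{a,b}^*B_{a,b}$ on $\mathcal V_b$ below $\Delta$ has dimension at most one. The same then holds for $L_a$ on $\mathcal V$. Note that $\Delta^{-1/2}=\tO(1/\gamma)$.

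\medskip\noindent{\bf The light case.} Put $\chi_b=\sum_{\pi(x)=b}\sum_{c=1}^{k-1}(p_x/\tau)^{c/2}e_{x,c}$. Let $\Phi_a$ be the normalized tensor product of the vectors $e_\emptyset+\sqrt a\,\chi_b$. Only the terms with $c=k-1$ survive in (\ref{eq:energy}), so
\[
\langle\Phi_a,L_a\Phi_a\rangle\le\sum_xp_x(p_x/\tau)^{k-1}\le\zeta .
\]
Thus $L_a$ has a ground state on $\mathcal V$ with eigenvalue at most $\zeta$, within $\calO(\sqrt{\zeta/\Delta})$ of $\Phi_a$. By (B3), a selective phase shift of this state costs $\tO(1/\gamma)$ queries.

We have $\sum_b\|\chi_b\|^2\le k/\tau$. So for $a_0=\zeta\tau/k$, the state $\Phi_{a_0}$ is within $\calO(\sqrt\zeta)$ of the empty memory. The $b$th factor of $\Phi_a$ lies in a fixed plane, at angle $\arctan(\sqrt a\|\chi_b\|)$ from $e_\emptyset$. The derivative of this angle with respect to $\ln a$ is at most $1/4$. Increasing $\ln a$ by at most $1/\sqrt r$ therefore leaves an overlap of at least $\cos^r(1/(4\sqrt r))>0.9$. By (B4), $\tO(\sqrt r)$ such steps take the empty memory to the ground state of $L_1$, up to negligible error. They use $\tO(\sqrt r/\gamma)$ queries.

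\medskip\noindent{\bf The heavy case.} Let $p_{x^*}\ge\tau$ and $b=\pi(x^*)$. With probability at least $0.9$, the other labels sent to $b$ have total mass at most $10\mu/r\le10r\tau$. Take $a=1$ and $\phi\in\mathcal V_b$, and write $\mathcal E=\sum_{\pi(x)=b}\mathcal E_x$.

If $p_x\ge\tau$, we work down from $\phi_{x,k}=0$ in (\ref{eq:energy}) and apply Cauchy--Schwarz. This gives $|\phi_{x,c}|^2\le k\mathcal E_x/\tau$ for all $c\ge0$. In particular $|\phi_\emptyset|^2\le k\mathcal E/\tau$. If $p_x<\tau$, working up from $c=0$ gives
\[
|\phi_{x,c}|^2\le2(p_x/\tau)|\phi_\emptyset|^2+2k\mathcal E_x/\tau\qquad(c\ge1).
\]
Summing these bounds, $\|\phi\|^2\le(3+20r)k^2\mathcal E/\tau$. Hence $L_1\ge\Delta':=\tau/(23rk^2)$ on all of $\mathcal V$.

\medskip\noindent{\bf The test.} Run the preparation designed for the light case. Then apply $F(L_1)$ from (B3) with threshold $\Delta'$, at a cost of $\tO(\sqrt r/\gamma)$ queries. Measure the ancillas after every block from (B3), and answer ``light'' only if all postselections succeed.

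In the light case they all succeed, up to negligible error. In either case each block is a function of some $L_a$, so the postselected state stays in $\mathcal V$. In the heavy case the last postselection therefore fails, up to negligible error, whenever $\pi$ is as above. A majority vote over $\calO(\log\frac1\zeta)$ repetitions completes the proof.
\end{proof}

\subsection{Unimodal shapes}

The algorithm has two stages. The first finds the narrowest feature of $f$ that is statistically visible. The second uses the monotone parts of $f$ to finish by bisection.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main} for $K=1$]
Translate $f$ so that its turning point is $0$. For a compact interval $C$, let $\beta_C=\min_C\sqrt f$. This minimum is attained at an endpoint. Call $C$ \emph{uneven} if
\[
\|\sqrt f-\beta_C\|_{L^2(C)}>\eta/10 .
\]
Let $s$ be the smallest of $\epsilon,2\epsilon,4\epsilon,\dots$ that is the length of an uneven interval.

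We first show that $s$ exists and is $\calO(R\epsilon)$. By (\ref{eq:eta}) and (\ref{eq:modes}), $P_0[-\epsilon,\epsilon]\ge\eta^2/2$. If $C$ is centered at $0$ and $|C|\ge8\epsilon/\eta^2$, then $\beta_C\le|C|^{-1/2}$, and
\[
\|\sqrt f-\beta_C\|_{L^2[-\epsilon,\epsilon]}\ge\eta/\sqrt2-\eta/2>\eta/10 .
\]

\medskip\noindent{\bf Stage 1: error at most $s$.} Let $C=[y,y+s]$ be uneven and put $\beta=\beta_C$. After a reflection if necessary, the minimum is attained at $y+s$. Since $\sqrt f>\beta$ somewhere in $C$, unimodality gives $f\le\beta^2$ on $[y+s,\infty)$.

Apply Lemma~\ref{lem:level} to the restrictions of $f$ and $\beta^2$ to $C$. By (\ref{eq:gamma}), there is $z\in(0,1)$ such that the interval $J=\{x\in C:(1-z)\sqrt{f(x)}>\beta\}$ satisfies $z\sqrt{P_0(J)}\ge30\gamma$. Put
\[
w=\frac{|J|}2,\qquad
\tau=\max\Big\{\frac{w\beta^2}{(1-z)^2},\ \frac{P_0(J)}3\Big\},\qquad
Y=\lfloor X/w\rfloor .
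\]
Then $z\sqrt\tau\ge\gamma$, and so $\tau\ge\gamma^2$. The bins $[jw,(j+1)w)$ have two properties.
\begin{enumerate}
\item[(i)] Some bin $j_1$ meets $J+\theta$ in a set of mass at least $\tau$. Indeed, up to endpoints, $J+\theta$ contains a whole bin and is covered by three bins.
\item[(ii)] If $jw\ge\theta+y+s$, then $\sqrt{\bP[Y=j]}\le\beta\sqrt w\le(1-z)\sqrt\tau\le\sqrt\tau-\gamma$.
\end{enumerate}

Obtain a window $W$ for $J$ from Lemma~\ref{lem:window}, with $t=\gamma^{-6/5}$. Its mass is at most $\mu=\min(1,3\tau+8/t)$. Let $\mathsf T(j)$ run Lemma~\ref{lem:heavy} on the label that equals $Y$ when $X\in W$ and $Y\ge j$, and equals $*$ otherwise. It answers yes for ``heavy''. By (i) it answers yes for $j\le j_1$, and by (ii) it answers no for $jw\ge\theta+y+s$.

Now apply Lemma~\ref{lem:pivot} to $Y$ and $\mathsf T$, with $\rho=\tau$. We get $j_+>j_1$. Since $\bP[j_-<Y<j_+]<\tau$, it follows that $j_-\ge j_1$. So $j_-$ is finite and received the answer yes. Therefore
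\[
\theta+y-w\le j_1w\le j_-w<\theta+y+s,
\]
and $\theta_1=j_-w-y$ satisfies $|\theta_1-\theta|\le s$. The cost of this stage is
\[
\tO\Big(t+\frac1\gamma\Big(1+\frac1{t\gamma^2}\Big)^{1/4}\Big)=\tO(\gamma^{-6/5})=\tO(R^{3/5}).
\]

\medskip\noindent{\bf Stage 2: error at most $\epsilon$.} If $s=\epsilon$ we are done. Otherwise no interval of length $s/2$ is uneven. Put $d=\epsilon/2\le s/4$, and cover $[-3s,3s]$ by $24$ intervals $I$ of length $s/4$. Each $I\cup(I-d)$ lies in an interval $C'$ of length $s/2$, so
\[
\int_I\big(\sqrt{f(x-d)}-\sqrt{f(x)}\big)^2dx\le2\|\sqrt f-\beta_{C'}\|^2_{L^2(C')}\le\eta^2/50 .
\]
Since $h(d)>\eta$, one of the half-lines $(3s,\infty)$ and $(-\infty,-3s)$ contributes more than $\eta^2/4$ to $h(d)^2$.

For $x$ in this half-line, $f(x-v)$ is monotone in $v\in[-2s,2s]$, in the same direction for all $x$. By Lemma~\ref{lem:level} the half-line has a subset $A$ with $|\sqrt{P_d(A)}-\sqrt{P_0(A)}|\ge30\gamma$. The function $v\mapsto P_v(A)$ is monotone on $[-2s,2s]$.

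For $|a-\theta_1|\le s$ we have $|\theta-a|\le2s$ and $\bP[X-a\in A]=P_{\theta-a}(A)$. So one use of (B1) rules out either $\theta\le a$ or $\theta\ge a+d$. Start from $a_\pm=\theta_1\pm s$ and bisect, maintaining $a_-\le\theta\le a_++d$. After $\calO(\log R)$ steps we have $a_+-a_-\le d$, and then $|a_--\theta|\le\epsilon$. This stage costs $\tO(\sqrt R)$ queries.
\end{proof}

\section{Lower bounds}\label{sec:lower}

By \cite{Bel19}, a comparison of two distributions cannot prove more than $\Omega(\sqrt R)$. We therefore hide a small feature in one of many positions. We first treat strings of independent samples, then pass to codes, and finally construct the shapes.

\subsection{Finding a planted feature}

A \emph{string algorithm} has an input $x\in\bR^N$. Its query applies $V(x_i)$ to the workspace, controlled on an index $i$. When the entries are independent with density $g$, we describe a run in the recording picture of \cite{Zha19,HM23}.

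Give each entry a \emph{site} $L^2(\bR)\oplus\mathbb C\bot$ in the state $\sqrt g$, and let queries act trivially on $\bot$. With $v=\bot-\sqrt g$, the reflection $U_g=I-vv^*$ swaps $\bot$ and $\sqrt g$. Conjugate the whole computation by $U_g^{\otimes N}$. The sites now start in $\bot$, and each query is preceded and followed by $U_g$ on the queried site. All other operations are independent of $g$ and commute with functions of the contents of the sites.

Let $\Psi[g]$ be the final state of a $t$-query algorithm. Measuring the algorithm's registers gives its output distribution. The run contains $2t$ reflections, and $\|U_g-U_{g'}\|\le2\sqrt2\,H(g,g')$. Hence
\begin{equation}\label{eq:lip}
\|\Psi[g]-\Psi[g']\|\le6t\,H(g,g').
\end{equation}

Fix $\lambda\in\{0,2\}$. For a set $S$, let $g^S$ be the density proportional to $\lambda g$ on $S$ and to $g$ elsewhere.

\begin{lemma}\label{lem:plant}
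Let $S_1,\dots,S_m$ be disjoint sets, each of $g$-mass $\tau\le1/4$. Suppose $t\ge1$ and $y:=6t\sqrt{\tau/m}\le1$. Then
\[
\frac1m\sum_j\big\|\Psi[g^{S_j}]-\Psi[g]\big\|=
\begin{cases}
\calO(\sqrt y)&\text{if }\lambda=0,\\[3pt]
\calO\Big(\sqrt{\log(1/\tau)}\,\big(\sqrt y+t^2\tau/\sqrt m\big)\Big)&\text{if }\lambda=2.
\end{cases}
\]
\end{lemma}

The first step of the proof is a collision-counting recursion of the kind used in \cite{LZ19,Bel26}. The second compares runs under different input laws; a different framework for this is developed in \cite{Bel26}.

\begin{proof}
\noindent{\bf Few sets are hit many times.} Let $c_j$ count the sites with content in $S_j$, and let $N_c=\#\{j:c_j\ge c\}$. Let $q_c$ be the largest expectation of $N_c/m$ at any time of the run with density $g$.

Fix $c\ge1$. Only the reflections change the expectation of $N_c$. Decompose the state according to the queried index and the counts $c_j'$ on the other sites. On each component, $N_c$ is a constant plus the projector $\Pi_T$ on the queried site, where $T$ is the union of the $S_j$ with $c_j'=c-1$. On that component $g(T)\le\tau N_{c-1}$, and
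\[
\|U_g\Pi_TU_g-\Pi_T\|=\|[\Pi_T,vv^*]\|\le2\sqrt{2g(T)} .
\]
By Cauchy--Schwarz over the components, one reflection changes the expectation of $N_c$ by at most $3\sqrt{\tau mq_{c-1}}$. Hence $q_c\le y\sqrt{q_{c-1}}$. Since $q_0=1$,
\begin{equation}\label{eq:q}
\sqrt{q_c}\le y^{1-2^{-c}}.
\end{equation}

\medskip\noindent{\bf Comparing the runs.} Put $\kappa=\sqrt\lambda$. Let $k=1$ if $\lambda=0$, and $k=\lceil\log_2\log_2(1/\tau)\rceil$ if $\lambda=2$. Define $G_j=\kappa^{\min(c_j,k)}$, with $0^0=1$. Its norm is at most $\Lambda=\max(1,\kappa^k)$. It fixes the initial state and commutes with every operation except the reflections. We show that $\Psi[g^{S_j}]$ is close to $G_j\Psi[g]$ on average.

Let $\Pi_j$ project the queried site onto $S_j$, and put $E=I+(\kappa-1)\Pi_j$. The normalizing constant of $g^{S_j}$ is $1+(\lambda-1)\tau$. So $U_{g^{S_j}}$ is within $\calO(\tau)$ in norm of $U'=I-Evv^*E$. There are two kinds of components.
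\begin{itemize}
\item If $c_j'<k$, then $G_j=\kappa^{c_j'}E$. Here
\[
U'E-EU_g=Evv^*(I-E^2)=(1-\lambda)Evv^*\Pi_j,
\]
and $\|\Pi_jv\|=\sqrt\tau$.
\item If $c_j'\ge k$, then $G_j=\kappa^kI$. Here we use $\|U'-U_g\|=\calO(\sqrt\tau)$.
\end{itemize}
For every unit vector $\Psi$, it follows that
\[
\|(U_{g^{S_j}}G_j-G_jU_g)\Psi\|
=\calO\Big(\Lambda\tau+\Lambda\sqrt\tau\,\|\Pi_j\Psi\|+\kappa^k\sqrt\tau\,\|\mathbb I(c_j\ge k)\Psi\|\Big).
\]
Sum this over the $2t$ reflections of the run with density $g$, and average over $j$. We use $\sum_j\|\Pi_j\Psi\|^2\le1$ and $\tau\le\sqrt{\tau/m}$. In addition, the average of $\|(G_j-I)\Psi[g]\|$ is at most $\Lambda\sqrt{q_1}\le\Lambda\sqrt y$. Altogether,
\[
\frac1m\sum_j\big\|\Psi[g^{S_j}]-\Psi[g]\big\|=\calO\big(\Lambda\sqrt y+\kappa^kt\sqrt{\tau q_k}\big).
\]
For $\lambda=0$ this is the claim. For $\lambda=2$ we have $\kappa^k\le\sqrt{2\log_2(1/\tau)}$. Also $y\ge\tau$, so (\ref{eq:q}) gives $\sqrt{q_k}\le2y$, and the claim follows.
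\end{proof}

\subsection{From codes to strings}

An estimator is only required to work on codes whose law is exactly some $P_\theta$. A string of samples has this law only approximately. The next lemma bridges the two settings.

\begin{lemma}\label{lem:string}
Let $f_1,\dots,f_m$ be densities that are continuous almost everywhere. Suppose that, for each $j$, a $t$-query algorithm outputs $j$ with probability at least $4/5$ on every code with density $f_j$. Then some $t$-query string algorithm, for each $j$, outputs $j$ with probability at least $3/4$ when the entries are independent with density $f_j$.
\end{lemma}

\begin{proof}
Fix a large integer $n$. Using lower step functions, choose $\sigma>0$ and compactly supported densities $f_j'$, constant on the cells of $\sigma\bZ$, with $(1-\frac1{2n})f_j'\le f_j$. Then $H(f_j,f_j')\le n^{-1/2}$.

Identify the seed space with $\{1,\dots,N\}\times\{1,\dots,n\}\times[0,1]$. To a string $x$ associate the code
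\[
X_x(i,c,u)=\sigma\big(\lfloor x_i/\sigma\rfloor+u\big).
\]
A query to this code is one query to $x$. Our string algorithm runs the given algorithm on $X_x$.

Suppose the entries have density $f_j'$ and $N$ is large. With probability at least $0.99$, the density $\nu$ of $X_x$ satisfies $(1-\frac1n)\nu\le f_j$. In that case, for any $c$, we can redefine $X_x$ on the slice with second coordinate $c$ so that its density there is $n(f_j-(1-\frac1n)\nu)$. The new code has density exactly $f_j$.

The $n$ slices are disjoint. By the hybrid argument \cite{BBBV97}, for some $c$ this change moves the final state by at most $2t/\sqrt n$. So the string algorithm outputs $j$ with probability at least $0.99(0.8-2t/\sqrt n)$. By (\ref{eq:lip}), replacing $f_j'$ by $f_j$ loses at most $6t/\sqrt n$ more. For large $n$ the result is at least $3/4$.
\end{proof}

\subsection{The hard shapes}

Call $g$ a \emph{background} if it is a symmetric unimodal density, it is constant on some interval $[-2\ell,2\ell]$, and $\sqrt g$ has a square-integrable weak derivative. The last condition gives $H(g,g(\cdot-v))\le C_g|v|$. An example is
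\[
g_\alpha(x)\ \propto\ \min(1,|x|^{-\alpha-1}).
\]
For a large integer $M$ we define two shapes $g^S$. In both, $S$ has $g$-mass $1/M$.

\medskip\noindent{\bf The spike.} Take $\lambda=2$, $w=1/(Mg(0))$, $m=\lceil M^{2/5}\rceil$, and $S=[-w/2,w/2)$. The shape $g^S$ is unimodal.

\medskip\noindent{\bf The $n$ holes.} Take $\lambda=0$ and $1\le n\le c_gM$, where $c_g<1$ is a small constant. Put $w=1/(nMg(0))$ and $m=\lceil n^{2/3}M^{1/3}\rceil\ge n$. Let
\[
S=\bigcup_{i=1}^n[s_iw,(s_i+1)w),\qquad s_i=2mi+i^2 .
\]
The shape $g^S$ has at most $n+1$ modes, and $S\subseteq[0,4m/(Mg(0))]$.

\medskip
In both cases, for small $c_g$ and large $M$, we have $S\subseteq[-\ell,\ell]$ and $mw\le\ell$. So the sets $S_j=S+jw$, for $1\le j\le m$, are disjoint and have $g$-mass $1/M$.

\begin{theorem}\label{thm:lb}
Let $g$ be a background, let $M$ be large enough in terms of $g$, and put $\epsilon=w/3$. Let $f$ be an almost everywhere continuous density with $H(f,g^S)\le M^{-2}$. Then $R_f(\epsilon)\le M\log^3M$, and
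\[
Q_f(\epsilon)\ge\frac{M^{3/5}}{\log M}\ \text{ for the spike},\qquad
Q_f(\epsilon)\ge\frac{n^{1/3}M^{2/3}}{\log M}\ \text{ for the holes}.
\]
\end{theorem}

\begin{proof}
\noindent{\bf The quantum bound.} Suppose an estimator uses $t$ queries, with $t$ below the stated bound. It identifies $j$ from any code with density $f_j=f(\cdot-jw)$, so Lemma~\ref{lem:string} provides a string algorithm.

The densities $g^S(\cdot-jw)$ and $g^{S_j}$ are $g(\cdot-jw)$ and $g$ multiplied by the same function, which is at most $2$. Hence
\[
t\,H(f_j,g^{S_j})\le t\big(M^{-2}+2C_gmw\big)=\calO_g(1/\log M).
\]
Now apply Lemma~\ref{lem:plant} with $\tau=1/M$. For the holes, $y\le6/\log M$. For the spike, $y\le6M^{-1/10}$ and $t^2\tau/\sqrt m\le1/\log^2M$. Together with (\ref{eq:lip}), this gives in both cases
\[
\frac1m\sum_j\|\Psi[f_j]-\Psi[g]\|=o(1).
\]
In the state $\Psi[g]$, the average over $j$ of the probability of output $j$ is at most $1/m$. So the average success probability is $o(1)$, which contradicts Lemma~\ref{lem:string}.

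\medskip\noindent{\bf The classical bound.} First let $f=g^S$. We claim that $|S\cap(S+v)|\le\frac23|S|$ when $v$ is a non-zero multiple of $w$. If $S$ is a single interval, the intersection is empty. Otherwise the gaps $s_{i+1}-s_i$ are distinct and lie in $(2m,4m)$. So such a shift cannot send two consecutive holes onto holes, and at most $\lceil n/2\rceil\le2n/3$ holes are matched. The overlap is linear in $v$ between multiples of $w$. Therefore $|S\setminus(S+v)|\ge|S|/9$ for all $|v|\ge\epsilon$.

For $\epsilon\le|v|\le\ell$, integrating over $S\setminus(S+v)$ gives $h(v)^2=\Omega(1/M)$. For $|v|\ge\ell$,
\[
h(v)\ge H(g,g(\cdot-v))-\calO(M^{-1/2})\ge\ell g(0)-\calO(M^{-1/2}).
\]
By (\ref{eq:D}), there is $\gamma=\Omega((M\log M)^{-1/2})$ such that $D(b,\theta)\le27\gamma$ implies $|b-\theta|<\epsilon$.

One sample confines $\theta$ to an interval of length $\calO_g(1)$ with probability $0.99$. By (\ref{eq:modes}), $h(v)^2=\calO_g(M|v|)$. So a grid of mesh $M^{-3}$ in that interval contains a point $a$ with $D(a,\theta)\le\gamma$. By the Chernoff bound, $n'$ samples estimate one value $\sqrt{P_\theta(A)}$ within $\gamma$, except with probability $2e^{-n'\gamma^2}$. Lemma~\ref{lem:list}, applied to the grid, therefore gives an estimator with $\calO(M\log^2M)$ samples and success probability at least $0.9$.

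If only $H(f,g^S)\le M^{-2}$, use the same estimator. The joint law of its samples changes by $o(1)$ in total variation.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
We may assume that $R$ is large. Apply Theorem~\ref{thm:lb} with $g=g_2$, $f=g^S$ and $M=\lfloor R/\log^3R\rfloor$. For $K=1$ use the spike. For $2\le K\le R$ use $n=\min(K-1,\lfloor c_gM\rfloor)=\tilde\Omega(K)$ holes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Start from $g^{(1)}=g_\alpha$. Given the background $g^{(i)}$, choose $M_i$ large enough for Theorem~\ref{thm:lb}, with $M_1$ large and $M_i\ge M_{i-1}^5$. Let $f^{(i)}$ be the corresponding spike shape, of width $w_i$. Replace its two jumps by short symmetric linear ramps and renormalize. This gives a background $g^{(i+1)}$ with $H(g^{(i+1)},f^{(i)})\le M_i^{-2}/2$.

We have $H(g^{(i+1)},g^{(i)})\le2M_i^{-1/2}$. So the backgrounds converge to a density $f$ with $H(f,f^{(i)})\le M_i^{-2}$ for every $i$. Since $w_i\to0$, outside any neighborhood of $0$ all late steps only multiply the density by constants. Thus $f$ is symmetric, unimodal, continuous away from $0$, and proportional to $|x|^{-\alpha-1}$ for $|x|\ge1$.

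Put $\epsilon_i=w_i/3$. Theorem~\ref{thm:lb} gives $R_f(\epsilon_i)\le M_i\log^3M_i$ and $Q_f(\epsilon_i)\ge M_i^{3/5}/\log M_i$. The upper bound of Theorem~\ref{thm:main} then forces $R_f(\epsilon_i)=\tilde\Theta(M_i)$ and $Q_f(\epsilon_i)=\tilde\Theta(M_i^{3/5})$.
\end{proof}

\section{Where the exponents come from; Takeaway}

The proofs can be summarized informally as follows. A classical estimator with $R$ samples notices a feature of mass about $1/R$ wherever it lies, because the same samples test all positions. A quantum algorithm tests one position with $\sqrt R$ queries, but it pays polynomially for the number of positions.

Quantile estimation with $t$ queries leaves about $m=R/t$ positions. An \emph{excess} of mass can be found among them with about $m^{1/4}\sqrt R$ queries, since a few samples in one bin are evidence for it. A \emph{deficit} has no such short evidence and costs $m^{1/2}\sqrt R$. Balancing these costs against $t$ gives $R^{3/5}$ and $R^{2/3}$. Splitting the deficit into $K$ holes multiplies $m$ by $K$. A unimodal density can have a spike but cannot have a hole, which is why the exponent jumps between one mode and two.

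\begin{center}
\begin{tabular}{l|c}
Information given to the user & Quantum cost when the classical cost is $R$\\\hline
A bound on the $(1+\delta)^{\rm th}$ moment \cite{BSW24} & $\Theta(R^{1/2})$\\
A unimodal shape, worst case & $\tilde\Theta(R^{3/5})$\\
A shape with two modes, worst case & $\tilde\Theta(R^{2/3})$\\
A shape with $R$ modes, worst case & $\tilde\Theta(R)$
\end{tabular}
\end{center}

Additional information never makes either problem harder, but it can help the classical estimator much more than the quantum one. We have not determined the logarithmic factors, nor a formula for $Q_f(\epsilon)$ that is tight for each individual shape.

\subsection{The shifted Pareto distribution -- a case study}\label{sec:pareto}

Let $f(x)=\alpha x^{-\alpha-1}$ for $x\ge1$, with $1<\alpha\le2$, and let $\epsilon$ be small. By (\ref{eq:modes}), $h(3\epsilon)^2=\calO(\epsilon)$. So (\ref{eq:eta}) gives $R_f(\epsilon)=\Omega(1/\epsilon)$. Lemma~\ref{lem:string} and (\ref{eq:lip}), applied to the shifts $0$ and $3\epsilon$, give $Q_f(\epsilon)=\Omega(\epsilon^{-1/2})$.

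Both bounds are attained by looking for the left edge of the support, because $\rho=P_0[1,1+\epsilon/2]=\Theta(\epsilon)$. Classically, one takes the smallest of $\calO(1/\epsilon)$ samples. In the quantum case, one applies Lemma~\ref{lem:pivot} to $Y=\lfloor2X/\epsilon\rfloor$ with a test that always answers no. Then $j_+$ is a sampled value of $Y$ with $\bP[Y<j_+]<\rho$, so $\epsilon j_+/2-1$ is within $\epsilon$ of $\theta$. Hence
\[
R_f(\epsilon)=\Theta(\epsilon^{-1}),\qquad Q_f(\epsilon)=\tilde\Theta(\epsilon^{-1/2}).
\]

\noindent{\bf Conclusion:} The Pareto shape keeps the quadratic speed-up. The density of Theorem~\ref{thm:fixed} has the same tail index, and hence the same finite moments, but loses it along a sequence of accuracies. Once the shape is known, the tails alone do not determine the quantum advantage.

\begin{thebibliography}{BHMT02}

\bibitem[Amb07]{Amb07} A. Ambainis. Quantum walk algorithm for element distinctness. \emph{SIAM J. Comput.} 37(1), 2007.

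\bibitem[BBBV97]{BBBV97} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26(5), 1997.

\bibitem[Bel12]{Bel12} A. Belovs. Learning-graph-based quantum algorithm for $k$-distinctness. \emph{FOCS}, 2012.

\bibitem[Bel19]{Bel19} A. Belovs. Quantum algorithms for classical probability distributions. \emph{ESA}, 2019. arXiv:1904.02192.

\bibitem[Bel26]{Bel26} A. Belovs. Tight quantum lower bound for $k$-distinctness. arXiv:2604.05133, 2026.

\bibitem[BHMT02]{BHMT02} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.

\bibitem[BNOP21]{BNOP21} A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. \emph{IEEE Trans. Inform. Theory} 67(4), 2021.

\bibitem[BSW24]{BSW24} J. Blanchet, M. Szegedy, and G. Wang. Quadratic speed-up in infinite variance quantum Monte Carlo. arXiv:2401.07497, 2024.

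\bibitem[CHJ22]{CHJ22} A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. \emph{STOC}, 2022.

\bibitem[CV25]{CV25} S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

\bibitem[DH96]{DH96} C. D\"urr and P. H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

\bibitem[GSLW19]{GSLW19} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.

\bibitem[Ham21]{Ham21} Y. Hamoudi. Quantum sub-Gaussian mean estimator. \emph{ESA}, 2021.

\bibitem[HM23]{HM23} Y. Hamoudi and F. Magniez. Quantum time-space tradeoff for finding multiple collision pairs. \emph{ACM Trans. Comput. Theory} 15, 2023.

\bibitem[JZ23]{JZ23} S. Jeffery and S. Zur. Multidimensional quantum walks. \emph{STOC}, 2023.

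\bibitem[KO23]{KO23} R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023.

\bibitem[LLA+26]{LLA26} B. Luo, C. Liu, J. Allcock, S. Zhang, and J. C. S. Lui. Quantum speedups for stochastic optimization with heavy-tailed noise. arXiv:2607.25492, 2026.

\bibitem[LW19]{LW19} T. Li and X. Wu. Quantum query complexity of entropy estimation. \emph{IEEE Trans. Inform. Theory} 65(5), 2019.

\bibitem[LZ19]{LZ19} Q. Liu and M. Zhandry. On finding quantum multi-collisions. \emph{EUROCRYPT}, 2019.

\bibitem[Mon15]{Mon15} A. Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A} 471, 2015.

\bibitem[NW99]{NW99} A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. \emph{STOC}, 1999.

\bibitem[PJL23]{PJL23} A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2023 version.

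\bibitem[QCR20]{QCR20} Y. Quek, C. Canonne, and P. Rebentrost. Robust quantum minimum finding with an application to hypothesis selection. arXiv:2003.11777, 2020.

\bibitem[SB13]{SB13} R. D. Somma and S. Boixo. Spectral gap amplification. \emph{SIAM J. Comput.} 42(2), 2013.

\bibitem[WA08]{WA08} P. Wocjan and A. Abeyesinghe. Speedup via quantum sampling. \emph{Phys. Rev. A} 78, 2008.

\bibitem[Yat85]{Yat85} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13(2), 1985.

\bibitem[YLC14]{YLC14} T. J. Yoder, G. H. Low, and I. L. Chuang. Fixed-point quantum search with an optimal number of queries. \emph{Phys. Rev. Lett.} 113, 2014.

\bibitem[Zha19]{Zha19} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.

\end{thebibliography}
\end{document}
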